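# Scale Separation Technique for the Running Time of Multidimensional Pushdown Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pushdown systems with multidimensional integer weights, also called pushdown vector addition systems, model recursive programs that produce and consume several resources. We study their running time $L(N)$, the length of the longest path on which no resource is exhausted when each starts at $N$. Without a stack, $L(N)$ is known to be either $\Theta(N^k)$ for an integer $k$ or at least exponential. We prove four results.

1. Every such system has a computable degree $\alpha\in\mathbb Q_{\ge0}\cup\{\infty\}$. If $\alpha$ is finite, then $N^\alpha/\log^{O(1)}N\le L(N)\le O(N^\alpha)$. Otherwise $L(N)\ge 2^{N^\varepsilon}$ for some $\varepsilon>0$ and all large $N$.
2. Fractional degrees, logarithmic losses and growth $2^{\Theta(\sqrt N)}$ all occur.
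3. Deciding whether $L$ is polynomially bounded is coNEXPTIME-complete.
4. The classification extends to any number of stacks with a bounded number of context switches. For two stacks with bounded scope, polynomial boundedness is undecidable.

## 1 Introduction

This work develops a technique that determines the polynomial degree of the running time of recursive programs with several resources. We describe the model and what is known about it, and then state our results.

**Multidimensional objectives on pushdown systems.** A weighted pushdown system has a finite control, a stack, and an integer vector on each transition. Each dimension stands for a resource. Chatterjee and Velner [6] used separating hyperplanes to decide in polynomial time whether some infinite path has non-negative mean payoff in every dimension. On such a path the deficit after $T$ steps is $o(T)$. The mean payoff does not say how large a deficit is unavoidable.

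**From mean payoff to running time.** The least credit that suffices for $T$ steps is the inverse of the running time $L(N)$ for credit $N$. If the resources are read as counters, $L$ is the worst-case complexity of a recursive counter program on inputs of size $N$. For vector addition systems with states (VASS), which have no stack, this function is a standard object of automated complexity analysis.

**Relevant aspects of the stack.** A stack can lend resources. It adds tokens while pushing and demands tokens back while popping. Unlike in a VASS, a large counter value therefore cannot always be kept for the next iteration of a loop. The number of iterations must be traded against the size of each one.

**Previous results and open questions.**

1. *(No stack.)* Linear running time [5] and polynomial running time [11] are decidable in polynomial time. The running time is $\Theta(N^k)$ for a computable integer $k$, or at least exponential [17]. For fixed $k\ge3$, deciding $L(N)=O(N^k)$ is coNP-complete [1].
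2. *(One stack.)* From a fixed initial configuration, termination [13] and reachability [8] are decidable, with hyper-Ackermannian upper bounds. Reachability in the continuous relaxation is NEXPTIME-complete [3].
3. *(Several stacks.)* Without counters, reachability is decidable if the number of context switches is bounded [14]. It stays decidable under the more liberal condition of bounded scope [10].

We know of no published answer to the following questions. (A) Which polynomial growth rates occur with a stack, and can the degree be computed? (B) Does the classification for VASS survive? (C) What is the complexity of the problem? (D) How much concurrency can be added?

**Our contributions.**

1. *(The degree.)* The running time has a rational or infinite degree, computable in doubly exponential time. A finite degree determines $L$ up to a polylogarithmic factor (Section 3: Theorem 1). In particular, $N\log N$, $N^{\log_23}$ and $N^{\log N}$ never occur. The proof describes the whole reachability relation by pairs of cones, one constraining values and the other their logarithms.
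2. *(Tightness.)* There are systems with running times $\Theta(N^{k+2-1/k})$ for each $k\ge2$, $\Theta(N^3/\log N)$, and $2^{\Theta(\sqrt N)}$ (Section 4: Theorem 2).
3. *(Complexity.)* Polynomial boundedness is coNEXPTIME-complete, and so is $L(N)=O(N^r)$ for a given rational $r$ (Section 4: Theorem 3).
4. *(Several stacks.)* Theorems 1 and 3 hold for several stacks that share the counters, with a bound on context switches given in unary (Section 5: Theorem 4). With bounded scope instead, polynomial boundedness is undecidable for two stacks (Section 5: Theorem 5).

## 2 Scale Separation Technique

In this section we introduce schemes, which describe relations between counter vectors up to a polylogarithmic scaling. The main step is to show that they are closed under iteration.

**Notations.** Logarithms are binary and $\|\cdot\|$ is the maximum norm. Inequalities, $\log$, $\min$ and addition of scalars act on vectors coordinatewise. Constants in $O(\cdot)$ may depend on the system, the schemes and the tolerance $K$ below, but not on a path or a solution. We put $\ell(v)=\log(4+\|v\|)$.

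The *effect* of a pair $(p,q)$ is $q-p$. A relation $R\subseteq\mathbb N^D\times\mathbb N^D$ is *monotone* if $(p,q)\in R$ implies $(p+a,q+a)\in R$ for all $a\in\mathbb N^D$.

We use three classical facts.

- **(F1)** [15] A rational polyhedral cone in the non-negative orthant has finitely many integer points $g_s$ that generate it over $\mathbb R_{\ge0}$ and generate its integer points over $\mathbb N$. Splitting the coefficients evenly writes an integer point $u$ as a sum of $k$ integer points of the cone, each equal to $u/k+O(1)$.
- **(F2)** (Steinitz lemma [7].) For any norm on $\mathbb R^D$, vectors of norm at most 1 with sum 0 can be ordered so that all partial sums have norm at most $D$.
- **(F3)** (Hoffman [9].) A point within distance $O(1)$ of each of finitely many fixed polyhedral cones is within distance $O(1)$ of their intersection.

**Schemes.** A *scheme* of dimension $D$ consists of:

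- a finite set $V$ of variables, containing two disjoint $D$-tuples $x$ and $y$;
- a *base* $b\in\mathbb Z^D$;
- two rational polyhedral cones $\mathcal C,\mathcal E\subseteq\mathbb R_{\ge0}^V$.

We require $\mathcal E$ to be *closed under truncation*: if $e\in\mathcal E$ and $\theta\ge0$, then $\min(e,\theta)\in\mathcal E$.

A *$K$-solution* is a positive vector $v\in\mathcal C$ with $\|\log v-e\|\le K$ for some $e\in\mathcal E$. Note that $v\ge2^{-K}$. The scheme *$K$-covers* a pair $(p,q)$ of real vectors if some $K$-solution satisfies
$$q-p=b+v_y-v_x\qquad\text{and}\qquad v_x\le p+K.$$
Adding the same constant to $p$ and $q$ changes only the tolerance $K$.

The scheme is *sound* for a monotone relation $R$ if the following hold.

- **(S1)** $R$ contains a pair with effect $b$.
- **(S2)** For every $K$ there is $C\ge1$ with this property. If $v$ is a $K$-solution, $\lambda\ge\ell(v)^C$, and $u=\lambda v$ is integral, then $(p,\,p+b+u_y-u_x)\in R$ for every integral $p\ge u_x+C\lambda$.

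For a set $P$ of pairs of non-negative real vectors, we write $P\preceq R$ if there are a finite family of schemes sound for $R$ and a constant $K$ such that every pair in $P$ is $K$-covered by a member of the family.

### 2.1 Loop schemes

Let $\Sigma_1,\dots,\Sigma_r$ be schemes of dimension $D$, where $r\ge0$. The scheme $\mathrm{Loop}(\Sigma_1,\dots,\Sigma_r)$ has base 0. Its variables are three $D$-tuples $x,y,z$ and, for each $i$, a count $n_i$ and a copy $v^i$ of the variables of $\Sigma_i$. Intuitively, $v^i$ is the total over $n_i$ uses of $\Sigma_i$.

The cone $\mathcal C$ is given by
$$v^i\in\mathcal C_i,\qquad z=x+y,\qquad y-x=\sum_i\,(n_ib_i+v^i_y-v^i_x).$$
Writing $\tilde e^i=e^i-e_{n_i}$, the cone $\mathcal E$ is given by
$$\tilde e^i\in\mathcal E_i,\qquad \tilde e^i_x\le e_z,\qquad \tilde e^i_y\le e_z .$$
Truncating $e$ at $\theta$ truncates $\tilde e^i$ at $\max(0,\theta-e_{n_i})\le\theta$. Hence $\mathcal E$ is closed under truncation.

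In the next two lemmas all $\Sigma_i$ are sound for $R$, and $\Lambda$ is their loop scheme. We first execute a solution with the help of a reserve proportional to $z$.

**Lemma 1.** *For all $K$ and $\eta>0$ there is $C$ with the following property. Let $u$ be integral, let $u/\mu$ be a $K$-solution of $\Lambda$, and let $\mu\ge\ell(u/\mu)^C$. Then for every integral $a\ge\eta u_z$ there is an $R$-path of $\sum_iu_{n_i}$ steps from $u_x+a$ to $u_y+a$.*

*Proof.* Let $e\in\mathcal E$ witness the solution. Fix a large constant $A\ge2^K$. The hidden constants below do not depend on $A$, and $C$ is chosen after $A$. Put $\mu'=\mu/A$ and $k_i=\lceil u_{n_i}/\mu'\rceil$. For large $C$, the number $\mu'$ is large and $k_i\le u_{n_i}$.

By (F1), split $u^i$ into $k_i$ nearly equal integer points of $\mathcal C_i$. Since $u_{n_i}/\mu'\ge1$, each of them is $\Theta(\mu'2^{\tilde e^i})$ in every coordinate. After division by $\mu'$ it is an $O(1)$-solution of $\Sigma_i$ of norm $O(\|u/\mu\|)$. So (S2) turns each of them into an $R$-step. By (S1), add $u_{n_i}-k_i$ further steps of effect $b_i$.

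Over all $i$, the total effect is $u_y-u_x$. Because $\tilde e^i_x,\tilde e^i_y\le e_z$, every step is enabled at a vector $O(u_z/A)$, and its effect is $O(u_z/A)$ in absolute value.

Subtract the mean effect from each effect and apply (F2) with the norm $\max_c|w_c|/u_{z_c}$. In the resulting order, the path stays within $O(u_z/A)$ of the segment from $u_x+a$ to $u_y+a$. It therefore stays above $\eta u_z-O(u_z/A)$. For large $A$, every step is enabled. ∎

The next lemma removes the reserve. We separate the solution into layers of geometrically growing size, and each layer supplies the reserve for the next.

**Lemma 2.** *$\Lambda$ is sound for $R^*$, and the path in (S2) has $\sum_iu_{n_i}$ steps.*

*Proof.* (S1) is trivial. Write $u=\lambda v=\sum_st_sg_s$ with $t_s\in\mathbb N$, as in (F1). Put $J=\lceil\ell(v)\rceil$ and $\mu=\lambda/(4J)$. For $0\le j<J$, take two copies of the *layer of level $j$*,
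$$w^j=\sum_s\big\lfloor\min\big(t_s/(4J),\,2^j\mu\big)\big\rfloor\,g_s .$$
Together these use at most half of each $t_s$. Split the remainder into $2J$ nearly equal integer points of $\mathcal C$, the layers of level $J$.

Since $2^J\ge\|v\|$, each layer of level $j\le J$ is $\Theta(\mu\min(v,2^j))$ in every coordinate. Rounding is negligible because $v\ge2^{-K}$ and $\mu$ is large. This has two consequences.

- By closure under truncation, each layer divided by $\mu$ is an $O(1)$-solution.
- There is a constant $\eta>0$ with $w^{j-1}_z\ge\eta w_z$ for each layer $w$ of level $j\ge1$.

For large $C$, the scale $\mu$ meets the requirement of Lemma 1. Starting from $p\ge u_x+C\lambda$, execute the layers in the order of levels
$$0,1,\dots,J-1,\ J,\dots,J,\ J-1,\dots,1,0.$$
Just before a layer $w$, the current vector is $w_x+a$, where
$$a=(p-u_x)+\sum_{w'\text{ earlier}}w'_y+\sum_{w'\text{ later}}w'_x .$$
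If $w$ has level $j\ge1$, one copy of $w^{j-1}$ is earlier and the other is later. Thus $a\ge w^{j-1}_z\ge\eta w_z$. If $w$ has level 0, then $w_z=O(\mu)$ and $a\ge C\lambda\ge\eta w_z$. So Lemma 1 applies to every layer. ∎

Conversely, loop schemes with few arguments cover arbitrarily long combinations.

**Lemma 3.** *Let $\mathcal F$ be a finite family of schemes of dimension $D$. Suppose that $p,q\ge0$ and $q-p=\sum_jc_j(q_j-p_j)$. Suppose also that for each $j$ we have $c_j\ge1/K$, the pair $(p_j,q_j)$ is $K$-covered by a member of $\mathcal F$, and $p_j,q_j\le K(p+q+1)$. Then $(p,q)$ is $O(1)$-covered by a loop scheme with at most $2D$ arguments from $\mathcal F$.*

*Proof.* Among the effects $q_j-p_j$, choose a basis of their span of maximal volume (a barycentric spanner [2]). By Cramer's rule, every effect has coordinates in $[-1,1]$ in this basis.

Set aside $1/K$ times each basis vector. By Carathéodory's theorem, the rest of the sum is a non-negative combination of at most $D$ effects. Increase these coefficients by $1/(2DK)$ each, and compensate in the part set aside. We now have at most $2D$ terms, with coefficients $c_i\ge1/(2DK)$.

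Let $\hat v^i$ be the solution covering the $i$-th term, with witness $\hat e^i$. Put $n_i=c_i$, $v^i=c_i\hat v^i$, $x=p+1$, $y=q+1$ and $z=x+y$. This is a point of $\mathcal C$. As its witness take
$$e_{n_i}=\max(0,\log c_i),\quad e^i=\hat e^i+e_{n_i},\quad e_x=\log x,\quad e_y=\log y,\quad e_z=\log z+K'.$$
Since $\hat v^i_x,\hat v^i_y=O(z)$, this lies in $\mathcal E$ for a large constant $K'$. ∎

### 2.2 Closure properties

The *product* of two sets of pairs places them side by side on disjoint coordinates. *Reversing* coordinate $i$ exchanges $p_i$ and $q_i$. *Joining* coordinate $i$ to $j\ne i$ keeps the pairs with $q_i=p_j$, and merges the two coordinates into one with input $p_i$ and output $q_j$. Composition of relations is a product followed by joins.

**Lemma 4.** *Every translation $R=\{(p,p+a)\}\cap(\mathbb N^D\times\mathbb N^D)$ satisfies $R\preceq R$. The relation $\preceq$ is preserved when union, product, reversal, join, or reflexive transitive closure is applied to both sides.*

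*Proof.* For a translation use base $a$, the constraint $x=y$, and no constraint on $\mathcal E$. For a union take the union of the families, and for a product take products of schemes. For a reversal exchange $x_i$ and $y_i$ and negate $b_i$.

For a join use the base $b_i+b_j$ and new variables $x',y'$ with unconstrained exponents, subject to
$$x'\ge x_i,\qquad x'+y_i-x_i\ge x_j,\qquad y'=x'+(y_i-x_i)+(y_j-x_j).$$
Soundness follows from monotonicity. For covering, take $x'=p_i+K+\|b\|$.

For the closure, consider a $P$-path $p_0,\dots,p_k$. For each of the $D$ coordinates choose a point of the path that maximizes it, and let $r$ be the average of the chosen points. Then $p_j\le Dr$ for all $j$. Both $r-p_0$ and $p_k-r$ are combinations of the effects of the steps, with coefficients in $\{0,1/D,\dots,1\}$. Lemma 3 covers $(p_0,r)$ and $(r,p_k)$ by loop schemes. By Lemma 2, their composition is sound for $R^*$. ∎

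## 3 Pushdown Systems with Multidimensional Weights

In this section we show that schemes describe every context-free relation, and we read off the degree by linear programming.

**Systems and running time.** A *weighted pushdown system* (WPS) is a pushdown automaton with an initial configuration and a weight in $\mathbb Z^d$, written in binary, on each transition. A finite path from the initial configuration is *$N$-safe* if every prefix has weight at least $-N$ in every dimension. The *running time* $L(N)$ is the supremum of the number of configurations on an $N$-safe path. It may be infinite.

**Grammars and runs.** We use grammars with rules $X\to YZ$ and $X\to a$, where $a$ is an integer vector. The effect $\Delta(t)$ of a derivation tree $t$ is the sum of its letters. A *run* of $t$ from $p$ adds the letters to $p$ from left to right, and must stay non-negative. Let $T_X$ be the monotone relation formed by the first and last vectors of runs of trees with root $X$.

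**Proposition 1.** *For every grammar and every nonterminal $X$ we have $T_X\preceq T_X$. The members of a witnessing family can be generated in nondeterministic exponential time.*

The proof is postponed to Section 3.1. We first show how the proposition yields the degree.

**Orders of magnitude in a cone.** For a scheme, let $\mathcal T$ be the set of $e\ge0$ such that, for all $\theta\ge0$, the set $\{\omega\in V:e_\omega\ge\theta\}$ is the support of a point of $\mathcal C$. It is a finite union of rational polyhedral cones. Each chain of supports $V=S_0\supset S_1\supset\cdots$ contributes the cone generated by its indicator vectors.

**Lemma 5.** *(1) For every $K$-solution $v$, the vector $\log v$ is within $O(1)$ of $\mathcal T$. (2) For every $e\in\mathcal T$ there is an integer point $v\in\mathcal C$ with $\log v=e+O(1)$.*

*Proof.* (1) Write $v=\sum_st_sg_s$. Let $e_\omega$ be the maximum of $\log\max(1,t_s)$ over the $g_s$ whose support contains $\omega$. Then $e=\log v+O(1)$. Each superlevel set of $e$ is a union of supports, and hence a support.

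(2) Let $\tau_s$ be the minimum of $e$ on the support of $g_s$, and put $v=\sum_s\lceil2^{\tau_s}\rceil g_s$. Clearly $v=O(2^e)$. Each $\omega$ lies in the support of some $g_s$ that is supported inside $\{\omega':e_{\omega'}\ge e_\omega\}$. Hence $v\ge2^e$. ∎

**Algorithm.** Add a *clock* dimension 0 in which every transition has weight 1. Start each path with an extra letter that only increments the clock. The weight sequences of finite paths form a context-free language, and a grammar is computable in polynomial time.

For every scheme given by Proposition 1 for the start symbol, and every cone $\mathcal T'$ of its set $\mathcal T$, solve the linear program
$$\text{maximize } e_{y_0}\quad\text{subject to}\quad e\in\mathcal E\cap\mathcal T',\quad e_{x_0}=0,\quad e_{x_i}\le1\ \ (1\le i\le d).$$
Each program is feasible, with $e=0$. The *degree* $\alpha$ is the largest of the values. It is rational or infinite.

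**Complexity.** A scheme and a chain of supports can be guessed in exponential time. Linear programming then verifies the chain and solves the program. Thus the properties $\alpha=\infty$ and $\alpha>r$ are in NEXPTIME. Enumerating all guesses computes $\alpha$ in doubly exponential time.

**Theorem 1.** *Every WPS has a degree $\alpha\in\mathbb Q_{\ge0}\cup\{\infty\}$, computable in doubly exponential time. There are constants $C,\varepsilon>0$ such that, for all large $N$,*
$$\frac{N^\alpha}{\log^CN}\le L(N)\le C\,N^\alpha\quad\text{if }\alpha<\infty,\qquad\qquad L(N)\ge2^{N^\varepsilon}\quad\text{if }\alpha=\infty .$$

*Proof.* *Upper bound.* An $N$-safe path with $T$ configurations gives a run from $(0,N,\dots,N)$. It is covered by a solution $v$ with $v_{x_0}=\Theta(1)$, $v_{x_i}=O(N)$ and $v_{y_0}\ge T-O(1)$. By Lemma 5(1) and (F3), $\log v$ is within $O(1)$ of some $e\in\mathcal E\cap\mathcal T'$ with $e_{x_0}=0$. By homogeneity, $e_{y_0}\le\alpha(\log N+O(1))$. Hence $T=O(N^\alpha)$.

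*Lower bound.* The case $\alpha=0$ is trivial. For $0<\alpha<\infty$, let $e$ be optimal and let $M$ be large. Lemma 5(2), applied to $e\log M$, gives an integral $O(1)$-solution $v=\Theta(M^e)$. Apply (S2) with $\lambda=\lceil\ell(v)^{C'}\rceil$, where $C'$ is the constant from (S2). We get a path of length $\Omega(M^\alpha)$ that is safe for credit $O(M\log^{C'}M)$. Take $M=N/\log^{C'+1}N$.

For $\alpha=\infty$, an unbounded program has a recession direction $e$ with $e_x=0$ and $e_{y_0}=1$. The same argument gives a path of length $\Omega(M)$ for credit $O(\log^{C'}M)$. Take $\log M=N^{1/(C'+1)}$. ∎

**Remark 1.** If $0<\alpha<\infty$, the least credit that suffices for $T$ steps lies between $\Omega(T^{1/\alpha})$ and $T^{1/\alpha}\log^{O(1)}T$. If $\alpha=\infty$, it is at most polylogarithmic. If the mean-payoff objective of [6] can be met, this credit is $o(T)$. Then $\alpha>1$, so the credit is $O(T^{1-\varepsilon})$ for some $\varepsilon>0$.

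### 3.1 Detailed proof of Proposition 1

**Key obstacles and overview.** Lemma 4 handles recursion along a single branch. Branching recursion raises two obstacles.

(a) A tree is not a sequence of steps. We cut it at its rarest rule and regroup the parts into a sequence of simpler trees (Lemmas 8 and 9). This works when the initial counters are comparable to their peak.

(b) The peak may occur only deep inside the tree. We then spend one third of the tree on a pump that leads to the peak, and execute the rest there (Lemma 10). Lemma 2 allows this pump to rely on the peak that it is building.

Let $n$ be the number of nonterminals and $d$ the dimension of the grammar. "Exponential" refers to the size of the grammar.

**Contexts.** A *context* is a tree with one hole. Its *spine* is the path to the hole, and its *side trees* hang off the spine. A *pump at $X$* is a context whose root and hole are both $X$.

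A run of a context takes the left part from $p$ to $p'$ and the right part from $q'$ to $q$. As in [3], we read the right part backwards and record the pair $((p,q),(p',q'))$. Let $C_{XY}$ be the relation of these pairs for root $X$ and hole $Y$. Nesting contexts composes their relations. Filling a hole with a tree is a combination of product, reversals and joins.

**Lemma 6.** *Suppose that $P_Z\preceq T_Z$ for all $Z$. Let $P$ be the set of pairs of those runs of contexts from $X$ to $Y$ in which every side tree with root $Z$ performs a pair in $P_Z$. Then $P\preceq C_{XY}$.*

*Proof.* A spine step applies $P_Z$ to the first $d$ coordinates, or its reversal to the last $d$, and the identity to the others. Spines are the paths of a graph on the nonterminals. Kleene's algorithm describes them by a regular expression of depth $O(n)$. Apply Lemma 4 along this expression. ∎

The next lemma is a simple case of amalgamation of runs [12].

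**Lemma 7.** *For every tree $s$ there are trees $s^-$ and $s^+$ with the same root, using only rules of $s$, such that $s^-$ has height at most $n$ and $\Delta(s^-)+\Delta(s^+)=2\Delta(s)$. If $s$ has a run from $p$, then $s^+$ has a run from $2p+O(1)$.*

*Proof.* Cut out the pump from the root to a lowest node with the same nonterminal, and recurse on the children of that node. This presents $s$ as a tree $s^-$ of height at most $n$ with one possibly empty pump at each node. Let $s^+$ contain each pump twice. Every prefix sum of $s^+$ is a sum of two prefix sums of $s$, minus a prefix sum of $s^-$. ∎

**The induction.** Call a set of runs of trees *captured* if, for each root $X$, their pairs form a set $P\preceq T_X$. We show by induction on a set $\mathcal P$ of rules that the runs of trees over $\mathcal P$ are captured. From now on, all trees are over $\mathcal P$.

A tree is *deficient* if it omits a rule of $\mathcal P$. It is *$H$-composite* if it is assembled from at most $H$ pieces, each a single node, a deficient tree, or a context with deficient side trees. The induction hypothesis and Lemmas 4 and 6 give:

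$(*)$ For each fixed $H$, the runs of $H$-composite trees are captured.

We may assume that some tree uses all of $\mathcal P$. A nonterminal is *upper* if every nonterminal of $\mathcal P$ is reachable from it by rules of $\mathcal P$, and *lower* otherwise. Nodes and rules are upper or lower according to their head. Upper nodes are closed under taking parents, and trees with a lower root are deficient.

If no rule has two upper children, the upper nodes form a path. Every tree is then 4-composite, and we are done. So assume that such a rule exists.

**Atoms and cuts.** An *atom* is an upper node together with the subtrees of its lower children. An *upper point* is a position where the word of an upper node begins or ends. The *peak* of a run is the coordinatewise maximum of its vectors at upper points.

Mark $j\ge1$ upper nodes and close this set under least common ancestors. This cuts the tree into at most $7j$ *parts*: the atoms of the marked nodes, and the remaining regions, each with at most one hole. All roots and holes of parts are upper. Hence, in a run with peak $z$, each segment of a part begins and ends at vectors that are at most $z$.

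If all occurrences of some upper rule are marked, the remaining regions omit that rule. In particular, a tree in which some upper rule occurs fewer than $m_0$ times is $O(m_0)$-composite.

**Stocks.** An atom is *small* if its lower subtrees have height at most $n$. Let $E$ be an exponential bound on the number of effects of small atoms. A *stock* consists of one small atom for each upper rule. For each stock and each upper $X$, fix three objects built from copies of its atoms:

- a tree $t_0$ with root $X$;
- a pump $\gamma$ at $X$ whose spine meets every upper nonterminal;
- a *fork* $\phi$, with root $X$ and two holes labelled $X$.

They exist because the upper nonterminals are productive and strongly connected, and some rule has two upper children. Together they have at most $\kappa$ atoms, for an exponential bound $\kappa$.

Call a tree *rich* if every upper rule occurs at least $m_0=10E\kappa$ times. By $(*)$, only runs of rich trees remain to be captured.

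**Lemma 8.** *There is an exponential $H$ with the following property. Let $t$ be a rich tree with root $X$ that has a run with peak $z$. Then there are a stock and $H$-composite trees $s_0=\gamma[t_0],s_1,\dots,s_G$ with root $X$ such that*
$$\Delta(t)=\Delta(t_0)+\delta_0+\tfrac12\sum_{i=1}^G\delta_i,\qquad\text{where }\delta_i=\Delta(s_i)+\Delta(\phi).\tag{1}$$
*Moreover, each $s_i$ has a run whose first and last vectors are $O(z+1)$.*

*Proof.* Let the rarest upper rule occur $m$ times. Mark $m$ occurrences of every upper rule, and cut $t$ into at most $7|\mathcal P|m$ parts. Take two copies of each part. In the two copies of each marked atom, replace every lower subtree $s$ by $s^-$ and by $s^+$, respectively. The total effect is $2\Delta(t)$. Each segment of each part has a run between vectors that are $O(z+1)$.

For every upper rule, at least $m/E$ of its small atoms have the same effect. Replace them by copies of one of them. This defines the stock.

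Put $G=\lfloor m/(E\kappa)\rfloor-4$, so that $G\ge m/(2E\kappa)$. Set aside the atoms for $G+4$ copies of $t_0$, and for $G+2$ copies each of $\gamma$ and $\phi$. The remaining collection is *balanced*: every nonterminal labels as many roots as holes.

A non-empty balanced collection contains the parts of a pump. Indeed, match roots bijectively to holes with the same label. Every part then has exactly one parent, so there is a cycle. Opening the cycle and taking all descendants gives a pump.

Take such a pump with the fewest parts. No label repeats among the roots of the parts on its spine, or on a branch of a side tree. So it has at most $n2^n$ parts. Remove it and repeat. This partitions the collection into at most $14|\mathcal P|m$ such pumps.

Distribute these pumps evenly over $G$ copies of $\gamma$, inserting each at a spine node with the appropriate label. Each copy receives at most $28|\mathcal P|E\kappa+1$ of them. Filling the holes with $t_0$ gives $s_1,\dots,s_G$. Each has at most exponentially many parts, which gives both $H$ and the claim on runs. Adding up all parts gives
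$$2\Delta(t)=2\Delta(t_0)+2\delta_0+\sum_{i\ge1}\delta_i .\qquad∎$$

The next lemma arranges a sequence of trees in a balanced tree. This idea comes from the wide tree theorem of [8].

**Lemma 9.** *For each upper $X$ there is a finite family of schemes, sound for $T_X$, with the following property. In the situation of Lemma 8, it $O(1)$-covers every pair $(p,q)$ of non-negative real vectors with $z=O(p+1)$ and*
$$q-p=\Delta(t_0)+\sum_{i=0}^Gc_i\delta_i,\qquad c_i\ge\tfrac13 .$$

*Proof.* There are finitely many stocks, so fix one. Let $R$ be $T_X$ followed by the translation by $\Delta(\phi)$. By $(*)$ and Lemma 4, each $\delta_i$ is the effect of a pair with entries $O(z+1)$ that is covered by a fixed family sound for $R$. After a constant shift, Lemma 3 covers $(p,q-\Delta(t_0))$ by a loop scheme. Change its base to $\Delta(t_0)$. It then covers $(p,q)$.

We show that the new scheme is sound for $T_X$. The tree $t_0$ gives (S1). For (S2), Lemma 2 gives an $R$-path that uses trees $t_1,\dots,t_k$, where $k=O(\lambda\|v\|)$. Place $t_1,\dots,t_k,t_0$, in this order, at the leaves of a balanced binary tree of $k$ forks. The effect is as required.

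Write the word of a fork as $w_1\square w_2\square w_3$. When the $i$-th leaf is reached, $w_2$ has been read $i-1$ times. The counts of $w_1$ and $w_3$ differ from $i-1$ by at most the depth of the tree of forks. Hence an additional credit of $O(\log(k+2))=O(\lambda)$ suffices. ∎

Call a run from $p$ *flat* if its tree is not rich or its peak is at most $3p$. By $(*)$, equation (1) and Lemma 9, the flat runs are captured.

**Lemma 10.** *The runs of rich trees are captured.*

*Proof.* Consider a run from $p$ to $q$, with peak $z$, of a rich tree $t$ with root $X$. Apply Lemma 8.

For each coordinate $c$, choose an upper point whose vector $z^c$ attains the peak in coordinate $c$. This point is the beginning or the end of a subtree $s$ with an upper root $Y$. Split $\gamma=\gamma_1[\gamma_2]$, where $\gamma_1$ leads from $X$ to $Y$ and $\gamma_2$ from $Y$ to $X$. Replace $s$ in $t$ by
$$\gamma_2[\phi(\square,\gamma_1[s])]\qquad\text{or}\qquad\gamma_2[\phi(\gamma_1[s],\square)],$$
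respectively. The result is a pump $\pi_c$ at $X$. Its letters sum to $\Delta(t)-\Delta(t_0)+\delta_0$. Its effect on the $2d$ coordinates is
$$f_c=(z^c-p,\ z^c-q)+O(1).$$

Run $\pi_c$ from $(p+z+C,\,q+z+C)$, for a large constant $C$. Each vector of this run is a vector of the original run plus $z+C$, up to an error of at most $C/2$. At upper points it lies between $z+C/2$ and $2z+3C/2$. So all side trees have flat runs. By Lemma 6, this run of $\pi_c$ is covered by a fixed family sound for $C_{XX}$. The entries of its pair are $O(z+1)$.

Put
$$(p',q')=(p+C,\,q+C)+\frac1{3d}\sum_cf_c .$$
Then $p',q'\ge z/(3d)$. By Lemma 3, the pair $((p+C,q+C),(p',q'))$ is covered by a loop scheme. By Lemma 2, this scheme is sound for $C_{XX}^*=C_{XX}$.

By (1),
$$q'-p'=\Delta(t)-\tfrac13\big(\Delta(t)-\Delta(t_0)+\delta_0\big)=\Delta(t_0)+\tfrac13\sum_{i=0}^G\delta_i .$$
So Lemma 9 covers $(p',q')$ by a scheme sound for $T_X$. Fill the hole of the first scheme with the second, using Lemma 4. The result is sound for $T_X$, belongs to a fixed finite family, and covers $(p,q)$. ∎

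This completes the induction.

**Size.** Each scheme is built by operations nested to polynomial depth, where the assembly of a composite tree counts as one operation. An operation has at most exponentially many arguments and increases their total size by at most an exponential factor. The choices are stocks, shapes of composite trees, branches of unions, and arguments of loops. None of these sets of choices depends on a tolerance. So the schemes can be generated top-down in nondeterministic exponential time, and Proposition 1 follows.

## 4 Tightness and Hardness

In this section we show that each difference between Theorem 1 and the classification for VASS is necessary. We then match the complexity upper bound.

**Programs.** We describe systems by programs whose counters start at $N$. An update that would make a counter negative blocks.

- $a\to b$ decrements $a$ and increments $b$.
- $\mathsf{loop}\{P\}$ repeats $P$ any number of times.
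- $\mathsf{loan}(U;U')\{P\}$ applies the update $U$ some number $s$ of times, runs $P$, and applies $U'$ exactly $s$ times. The stack stores $s$.
- $\mathsf{swing}(a)\{P\}$ abbreviates $\mathsf{loop}\{a\to\bar a;\,P\};\ \mathsf{loop}\{\bar a\to a\}$.

A swing runs $P$ at most $a$ times and can then restore $a$. With $j$ nested swings on fresh counters, a program can raise a counter to $\Theta(N^j)$, and no higher, in $O(N^j)$ steps.

### 4.1 Growth rates that need a stack

**Theorem 2.** *There are WPSs with running times (1) $\Theta(N^{k+2-1/k})$, for each integer $k\ge2$; (2) $\Theta(N^3/\log N)$; and (3) $2^{\Theta(\sqrt N)}$.*

*Proof.* (1) Raise $z$ to $\Theta(N^2)$ and $p$ to $\Theta(N^{k+1})$. Let $P$ consist of nested swings on $a_1,\dots,a_k$ in which every update also performs $p\to\bar p$. Run

```
loop{ r-=1; loan(z-=1, all a_i+=1; all a_i-=1){P}; loop{p̄→p} }
```

During a loan of size $s$ we have $a_i+\bar a_i=s+2N$. So $P$ takes
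$$O\big(\min((s+N)^k,N^{k+1})\big)=O\big((s+N)N^{k-1/k}\big)$$
steps. The sum of $s+N$ over all rounds is $O(N^2)$, which gives the upper bound. It is attained by $\Theta(N^{1-1/k})$ rounds with $s=\Theta(N^{1+1/k})$.

For (2) and (3), define $\mathsf{gate}(j)$ as

```
loan(p-=1, a+=1; p+=j, b-=1){ loop{ r-=1; swing(b){a→c}; loop{c→b} } }
```

Outside a gate, $a+b+\bar b+c=4N$. Inside, each unit of $r$ at most doubles $b+\bar b+c$. So a completed gate of size $s$ uses at least $\log(s/(4N))$ units of $r$. Conversely, $\lceil\log(1+s/N)\rceil$ units suffice if these four counters start at $N$, and restore them to $N$. Every gate takes $O(s+N)$ steps.

(2) Raise $p$ to $\Theta(N^2)$ and run `loop{ r-=1; gate(1) }`. There are at most $N$ gates, each of size $O(N^2)$. Only $O(N/\log N)$ of them have size above $N^{3/2}$. Conversely, $\Theta(N/\log N)$ gates of size $\Theta(N^2)$ are possible.

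(3) Run `loop{ r-=1; gate(2) }`. The $i$-th doubling of $p$ can be done with $O(i)$ units of $r$, which gives the lower bound.

For the upper bound, note that a gate at most doubles $p$. Suppose that the values of $p$ between gates pass through $[4^i,4^{i+1})$, where $i\ge\log N$. The gates that start in this interval add at least $4^i$ in total. One of them has size at least $4^i/N$, and uses at least $2i-2\log N-2$ units of $r$. Summing over $i$ gives $p\le2^{O(\sqrt N)}$. ∎

### 4.2 coNEXPTIME-hardness

We reduce from the modified Post correspondence problem, in which the first pair is prescribed. This problem is undecidable [16]. Apply the textbook reduction to a nondeterministic exponential-time machine, and add a pair of empty words for padding. This shows that the existence of a solution of length $h$, given in binary, is NEXPTIME-hard. The following encoding is standard (see [4]).

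**Lemma 11.** *From an instance one can compute in polynomial time stochastic matrices $M_a$ and a distribution $\iota$, all with a common denominator $B$, and an integer vector $f$, such that $\iota M_wf>0$ if and only if $w$ is a solution.*

*Proof.* Read the two words as ternary numbers $U,V$ with digits 1 and 2. Appending a pair transforms $(1,U,V,U^2,UV,V^2)$ by a non-negative integer matrix. Divide these matrices and the initial vector by a large $B$. Send the missing probability to an absorbing state, on which $f$ is 0. On the other states let $f$ evaluate $1-2(U-V)^2$. ∎

**The reduction.** We use vectors $m,m'$ of counters indexed by the states, and write $|\cdot|$ for the sum norm. As in the hardness proof of [3], a controlling counter $c$ penalizes incomplete transfers.

```
loop{ r-=1;
  loan(x-=B, m+=Bι; o-=B, c-=Bh){
    repeat h times { choose a;
      loop{ choose j; m_j-=B, m'+=B·M_a(j,·), c+=B };
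      loop{ choose j; m'_j→m_j } };
    loop{ choose j; m_j→o, x+=1+f_j } } }
```

The $h$ repetitions are implemented by $O(\log h)$ procedures. Let $s$ denote the amount that a round takes from $x$.

Suppose that $w$ is a solution of length $h$. Take the largest possible $s$ divisible by $B^{h+1}$, and move exactly this mass in every step. In the last loop, treat the states with $f_j\ge0$ first. Then $x$ grows by $s\,\iota M_wf$, and all other counters except $r$ are restored. Hence $L(N)\ge2^{\Omega(N)}$.

Suppose that there is no such solution. Between rounds, $|m|+|m'|+o$ is constant, and so it is $O(N)$. In a completed round that chooses the word $w$, let $\rho$ be the sum over the $h$ steps of the mass of $m+m'$ that the first inner loop does not move. Then $c$ changes by at most $O(N)-\rho$. So the sum of $\rho$ over all completed rounds is $O(N^2)$.

Stochastic matrices do not increase the sum norm. To repay the loan, all but $O(N)$ of the mass must move to $o$. Therefore the vector moved to $o$ is within $2\rho+O(N)$ of $s\,\iota M_w$, and $x$ grows by at most $O(\rho+N)$. It follows that $x=O(N^2)$ between rounds. Every round has $O(N^2)$ steps, so $L(N)=O(N^3)$.

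Together with the algorithm of Section 3, this gives the following result.

**Theorem 3.** *Deciding whether the running time of a WPS is polynomially bounded is coNEXPTIME-complete. Deciding $L(N)=O(N^r)$ for a given rational $r$ is also coNEXPTIME-complete, and is hard already for $r=3$.*

## 5 Systems with Several Stacks

In this section several stacks share the control state and the counters. A *phase* is a segment of a path that accesses at most one stack. (Such segments are usually called contexts, a word we have used for trees.) We treat the restrictions of [14] and [10] in turn.

### 5.1 Bounded context switching

Let $L_k(N)$ be the running time over paths that consist of at most $k$ phases.

**Theorem 4.** *Theorems 1 and 3 hold for $L_k$, for any number of stacks, when $k$ is given in unary.*

*Proof.* Fix a schedule: the stack, first state and last state of each of $k$ possibly empty phases. There are exponentially many schedules.

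A single pushdown automaton can simulate all phases of the first stack in order, clear its stack, continue with the second stack, and so on. Let the $i$-th phase act on its own copy of the counters and the clock. Proposition 1 applies to the resulting relation.

Now join the output of copy $i$ to the input of copy $i+1$, for all $i<k$, and take the union over the schedules. This gives exactly the relation $R$ of paths with at most $k$ phases. By Lemma 4 we have $R\preceq R$, with schemes generated in nondeterministic exponential time. The algorithm and the proof of Theorem 1 use nothing else. Hardness holds already for $k=1$. ∎

### 5.2 Undecidability for bounded scope

Divide a path into maximal phases. A system has *scope two* if every symbol that is popped was pushed in the current or the previous phase of its stack. Two such stacks can pass a debt back and forth for an unbounded number of steps.

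**The reduction.** We use Lemma 11 with no bound on the length. Stack symbols are states of the matrices. One stack is called active and the other passive.

```
loop{ r-=1;
  loop{ x-=B, g+=B; push the multiset Bι on the active stack };
  loop{ r-=1; choose a; swing(g){c+=1};
    loop{ choose j; m_j+=B, c-=B;
          push the multiset B·M_a(j,·) on the passive stack };
    empty the active stack, with m_j-=1 for each symbol j;
    exchange the roles of the stacks };
  empty the active stack, with g-=1, x+=1+f_j for each symbol j }
```

This system has scope two. Call an iteration of the outer loop a *round*, and an iteration of the loop that chooses $a$ a *stage*. There are at most $N$ rounds and stages in total. Let $s$ be the amount that a round takes from $x$.

Suppose that $w$ is a solution. Take the largest possible $s$ divisible by $B^{|w|+1}$. In each stage, add $s$ to $c$ and add to $m$ exactly the content of the active stack. Push the symbols with $f_j\ge0$ last. Then $x$ grows by $s\,\iota M_wf$, and all other counters except $r$ are restored. Hence $L(N)\ge2^{\Omega(N)}$.

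Suppose that there is no solution. The quantity
$$g+\bar g+|m|-(\text{number of symbols on the stacks})$$
is an invariant $I=O(N)$. Consider a completed stage, and let $m$ denote the value at its end. The stage pushes $g+\bar g+|m|-I$ symbols and pays that much from $c$. Its swing adds at most $g+\bar g$ to $c$. So $c$ changes by at most $I-|m|$. Therefore $c=O(N^2)$ between stages, and the sum of $|m|$ over all completed stages is $O(N^2)$.

A stage that changes $m$ by $\Delta m$ turns the stack content $\sigma$ into $(\sigma+\Delta m)M_a$. So the final content of a round that chooses the word $w$ differs from $s\,\iota M_w$ by at most $\sum|\Delta m|$. Over the whole path these errors add up to $O(N^2)$. Since $\iota M_wf\le0$, we get $x=O(N^2)$ between rounds. Every stage, and the rest of every round, then has $O(N^2)$ steps. Hence $L(N)=O(N^3)$.

**Theorem 5.** *For weighted systems with two stacks and scope two, it is undecidable whether the running time is polynomially bounded.*

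**Concluding remarks.** We determined the polynomial degree of the running time for pushdown systems with multidimensional weights, and for several stacks with bounded context switching. We also settled the complexity of the decision problem, and showed that it is undecidable for bounded scope. The technique does not determine the exact polylogarithmic factor when the degree is finite, or the best $\varepsilon$ when it is infinite.
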